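# Optimal Updates in Nonlinear Stepsize Control: the Exponent 8/5 for Exact Newton Steps with the Fan–Yuan Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for the best update of the stepsize parameter in the nonlinear stepsize control framework. The step exactly minimizes the Newton model in a ball of radius $\delta_k\|g_k\|^\beta$, with $\frac12<\beta\le1$, and $\delta_k$ obeys the usual ratio test. The objective has $n\ge3$ variables, is bounded below, and has a bounded and Lipschitz continuous Hessian. We prove that, for small $\epsilon$, the best update needs $\Theta(\epsilon^{-4(1+\beta)/(3+2\beta)})$ iterations in the worst case to reach $\|g_k\|\le\epsilon$. For the radius of Fan and Yuan ($\beta=1$) this is $\Theta(\epsilon^{-8/5})$. The bounds also match in the problem constants, and the lower bound covers randomized updates that know these constants. The optimal order in $\epsilon$ is attained without such knowledge by capping $\delta_k$ at a multiple of $k^{(2\beta-1)/4}$, while any larger power of $k$ gives essentially $\epsilon^{-2}$ again. The results extend to $\nu$-Hölder Hessians when $1/(1+\nu)<\beta\le1$.

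**Keywords:** nonlinear optimization, trust-region methods, nonlinear stepsize control, worst-case complexity.

## 1 Introduction

The nonlinear stepsize control framework of Toint (2013) writes the bound on the step as $\delta^\alpha\chi^\beta$, where $\chi$ measures criticality and $\delta$ is a parameter. The ratio of achieved to predicted decrease governs $\delta$ rather than the bound itself. With $\chi$ the gradient norm, the framework contains the classical trust-region method ($\beta=0$), the method of Fan and Yuan (2001) ($\beta=1$), and a continuum of methods between them. It leaves much freedom: after a very successful iteration, $\delta$ may be raised by any amount, although it may not be lowered.

Toint observed that his analysis only suggested a bound of $O(\epsilon^{-3})$ iterations for reaching a gradient of norm $\epsilon$. Bounds of order $\epsilon^{-2}$ were then obtained for the methods just named by Grapiglia, Yuan and Yuan (2015, 2016); see also Curtis, Lubberts and Robinson (2018) and Rieussec and Bastin (2026). As far as we know, nothing better has been published for the Fan–Yuan radius on nonconvex problems.

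When the Hessian is Lipschitz continuous, the optimal order for second-order methods is $\epsilon^{-3/2}$ (Nesterov and Polyak, 2006; Carmon, Duchi, Hinder and Sidford, 2020). Trust-region methods reach it, up to logarithmic factors in some cases, if one modifies the acceptance test or the model (Curtis, Robinson and Samadi, 2017; Jiang et al., 2023; Hamad and Hinder, 2024; Sirotenko, 2026). They also reach it with a fixed radius chosen from $\epsilon$ and the Lipschitz constant (Luenberger and Ye, 2016, Section 8.7).

The existing bounds for nonlinear stepsize control hold for whole families of updates, and so describe the worst member of each family. This note asks about the best one. *How fast can the method be made by using only the freedom left in the update of $\delta$?*

For exact Newton trust-region steps and $\beta\in(\frac12,1]$, the answer is neither $\epsilon^{-2}$ nor $\epsilon^{-3/2}$. Let $D$ bound the initial optimality gap, $M$ the norm of the Hessian and $L$ its Lipschitz constant. For $n\ge3$ and small $\epsilon$, the minimax number of iterations is, up to constant factors,

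$$\left(DM\epsilon^{-2}\right)^{\theta}\left(DL^{1/2}\epsilon^{-3/2}\right)^{1-\theta},\qquad \theta=\frac{2\beta-1}{2\beta+3}.$$

This is a weighted geometric mean of the bounds for steepest descent and for cubic regularization. For the Fan–Yuan radius it equals $DM^{1/5}L^{2/5}\epsilon^{-8/5}$. If the Fan–Yuan parameter is expanded as usual but capped at $\delta_0(k+1)^{1/4}$, then $\min_{j\le k}\|g_j\|=o(k^{-5/8})$ on each function of the class.

The closest work is that of Jiang, Marumo, Jiang and Takeda (2026). Among other things, they study methods whose radius cannot fall below the length of a step that achieved its predicted decrease. Such methods are optimal when $\epsilon$ and $L$ are known, and these authors determine the price of not knowing them. Our lower bound uses their *Newton chain*, which descends from the examples of Cartis, Gould and Toint (2010, 2017). It also uses their alternative between taking short steps and being caught in the chain.

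Three features of our lower bound are different. The loss is a power of $\epsilon$ and persists when all constants are known. The chain runs at a gradient level far above $\epsilon$. Finally, the two hard functions are fixed before the update is chosen, which allows us to treat randomized updates. Our upper bound builds on the fixed-radius argument and on the alternative between decrease of the objective and decrease of the gradient used by Jiang et al. (2023).

Section 2 states the algorithm and the assumptions. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 discusses their scope.

## 2 The algorithm and its update rules

We minimize a twice continuously differentiable $f:\mathbb R^n\to\mathbb R$, starting from $x_0=0$. Norms are Euclidean, and we write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. Given $\nu\in(0,1]$ and $D,M,L>0$, let $\mathcal F(D,M,L)$ be the class of functions with the following properties.

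**A.1** $f(x_0)-\inf f\le D$.

**A.2** $\|\nabla^2f(x)\|\le M$ for all $x$.

**A.3** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^\nu$ for all $x,y$.

Throughout, we set $\tau=1/(1+\nu)$ and assume that

$$\tau<\beta\le1. \tag{2.1}$$

We take $\alpha=1$. This loses nothing, since renaming $\delta^\alpha$ as $\delta$ only changes the contraction factors below.

> **Algorithm 2.1: Nonlinear stepsize control with exact Newton steps**
>
> **Step 0: Initialization.** Constants $0<\gamma_1\le\gamma_2<1$ and $0<\eta_1\le\eta_2<1$ are given. Choose $\delta_0>0$ and set $k=0$.
>
> **Step 1: Step computation.** Stop if $g_k=0$. Otherwise let $s_k$ be a global minimizer of $m_k(s)=f(x_k)+\langle g_k,s\rangle+\frac12\langle s,H_ks\rangle$ subject to $\|s\|\le\Delta_k=\delta_k\|g_k\|^\beta$.
>
> **Step 2: Step acceptance.** Let $\pi_k=m_k(0)-m_k(s_k)$ and $\rho_k=(f(x_k)-f(x_k+s_k))/\pi_k$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
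>
> **Step 3: Parameter update.** Choose
> $$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\delta_k,\delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\infty)&\text{if }\rho_k\ge\eta_2.\end{cases}\tag{2.2}$$
> Increase $k$ by one and return to Step 1.

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. We denote by $N_\epsilon$ the first $k$ with $\|g_k\|\le\epsilon$.

A *rule* is any way of choosing $\delta_0$ and making the choices in (2.2). It may use $\epsilon$, $\nu$, $D$, $M$ and $L$, the values of $f$ at all trial points so far, and the gradients and Hessians at $x_0,\dots,x_{k+1}$. A *randomized rule* is a probability distribution over rules.

The upper bounds use only *capped rules*. These are specified by a constant $\gamma_3>1$ and a non-decreasing sequence $\{\bar\delta_k\}$. They set $\delta_0=\bar\delta_0$ and

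$$\delta_{k+1}=\min[\gamma_3\delta_k,\bar\delta_{k+1}]\quad\text{if }\rho_k\ge\eta_2, \tag{2.3}$$

and make any choice allowed by (2.2) otherwise. Then $\delta_k\le\bar\delta_k$ for all $k$, so (2.3) is consistent with (2.2).

We call $\beta$, $\nu$, the $\eta_i$ and the $\gamma_i$ the *fixed constants*. We define

$$\mu=\beta-\tau,\qquad \theta=\frac{\mu}{2+\mu},\qquad p=\frac{2(1+\beta)}{2+\mu}=2\theta+(1+\tau)(1-\theta),$$

so that $1+\tau<p<2$. The quantity that will turn out to be the minimax complexity is

$$K=\left(DM\epsilon^{-2}\right)^\theta\left(DL^\tau\epsilon^{-1-\tau}\right)^{1-\theta}=DM^\theta L^{\tau(1-\theta)}\epsilon^{-p}. \tag{2.4}$$

Recall that $s_k$ solves the subproblem of Step 1 if and only if it is feasible and, for some $\lambda_k\ge0$,

$$(H_k+\lambda_kI)s_k=-g_k,\qquad H_k+\lambda_kI\succeq0,\qquad\lambda_k(\Delta_k-\|s_k\|)=0. \tag{2.5}$$

The solution is unique if $H_k+\lambda_kI\succ0$ (Conn, Gould and Toint, 2000, Corollary 7.2.2). The following estimates are standard.

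**Lemma 2.1** *Under A.2 and A.3,*

$$\pi_k\ge\tfrac12\|g_k\|\min\left[\frac{\|g_k\|}{M},\Delta_k\right], \tag{2.6}$$

$$\|\nabla f(x_k+s_k)\|\le\frac{2\pi_k}{\Delta_k}+L\Delta_k^{1+\nu}. \tag{2.7}$$

*If moreover $\rho_k<\eta_2$, then*

$$\pi_k\le\frac{L\Delta_k^{2+\nu}}{2(1-\eta_2)}\qquad\text{and}\qquad\Delta_k\ge\frac{(1-\eta_2)\|g_k\|}{2M}. \tag{2.8}$$

**Proof.** Inequality (2.6) is the decrease at the Cauchy point. By (2.5),

$$\pi_k=\tfrac12\langle s_k,(H_k+\lambda_kI)s_k\rangle+\tfrac12\lambda_k\Delta_k^2. \tag{2.9}$$

Hence $\|\nabla m_k(s_k)\|=\lambda_k\Delta_k\le2\pi_k/\Delta_k$, and (2.7) follows from A.3.

If $\rho_k<\eta_2$, Taylor's theorem gives

$$(1-\eta_2)\pi_k<f(x_k+s_k)-m_k(s_k)\le\min\left[\tfrac12L\Delta_k^{2+\nu},M\Delta_k^2\right].$$

This proves the first part of (2.8). If the second part failed, (2.6) would give $(1-\eta_2)\pi_k\ge\frac12(1-\eta_2)\|g_k\|\Delta_k>M\Delta_k^2$, a contradiction. □

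## 3 Upper bounds for capped rules

In this section $f\in\mathcal F(D,M,L)$, the dimension is arbitrary, and the rule is capped. The parameter decreases only when $\rho_k<\eta_2$, and then by a factor no smaller than $\gamma_1$. The second part of (2.8) therefore gives

$$\delta_k\ge\delta_{\min}:=\min\left[\bar\delta_0,\frac{\gamma_1(1-\eta_2)\epsilon^{1-\beta}}{2M}\right]\qquad(k\le N_\epsilon). \tag{3.1}$$

Define

$$\Delta_\epsilon=\left(\frac{(1-\eta_2)\gamma_1^3\,\epsilon}{2L}\right)^\tau.$$

We call a successful iteration *short* if $\Delta_k\le\Delta_\epsilon$, and *long* otherwise. We first show that the ratio test does not interfere with short iterations.

**Lemma 3.1** *Let iteration $k$ be short, with $\|g_{k+1}\|>\epsilon$. Then*

$$\pi_k\ge\tfrac14\|g_{k+1}\|\Delta_k. \tag{3.2}$$

*Moreover, iteration $k$ is very successful, and iteration $k-1$ is successful if $k\ge1$.*

**Proof.** Since $L\Delta_k^{1+\nu}\le\epsilon/2$, (3.2) follows from (2.7). Suppose that one of the other two claims fails. Then some $j\in\{k-1,k\}$ satisfies $\rho_j<\eta_2$, $x_j=x_k$ and $\Delta_k\le\Delta_j\le\Delta_k/\gamma_1$. The two iterations have the same model, so $\pi_k\le\pi_j$. By (2.8),

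$$\pi_k\le\frac{L\Delta_k^{2+\nu}}{2(1-\eta_2)\gamma_1^3}\le\tfrac14\epsilon\Delta_k,$$

which contradicts (3.2). □

The next lemma is the main estimate. In its bound, the first term increases with the cap and the second decreases with it. The logarithm multiplies only the third term, which will be of lower order.

**Lemma 3.2** *Let $0\le k_0<k_1<N_\epsilon$ and $d=f(x_{k_0})-f(x_{k_1})$. Define*

$$\Gamma=\left((4L)^\tau\bar\delta_{k_1}\right)^{-1/\mu},\qquad\Lambda=1+\log\frac{\bar\delta_{k_1}}{\delta_{\min}}+\max\left[0,\log\frac\Gamma\epsilon\right].$$

*Then, for some $\kappa$ depending only on the fixed constants,*

$$k_1-k_0\le\kappa\left[dM\left(L^\tau\bar\delta_{k_1}\right)^{2/\mu}+\frac{d}{\bar\delta_{k_0}\epsilon^{1+\beta}}+\left(1+dL^\tau\epsilon^{-1-\tau}\right)\Lambda\right]. \tag{3.3}$$

**Proof.** Let $\mathcal S$ be the set of successful iterations in $[k_0,k_1)$. For $k\in\mathcal S$, both $\|g_k\|$ and $\|g_{k+1}\|$ exceed $\epsilon$. Also

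$$\sum_{k\in\mathcal S}\pi_k\le d/\eta_1. \tag{3.4}$$

Call $k\in\mathcal S$ *costly* if $\pi_k\ge\epsilon\Delta_\epsilon/(4\gamma_3)$. The number $C$ of costly iterations is at most $4\gamma_3d/(\eta_1\epsilon\Delta_\epsilon)$. They cut the rest of $\mathcal S$ into at most $C+1$ *strings*. If $k<k'$ are neighbours in a string, all iterations between them are unsuccessful. Hence $x_{k'}=x_{k+1}$ and $\Delta_{k'}\le\Delta_{k+1}$.

*Short iterations of a string.* Let $k$ be short and not costly. Using (2.3), $\beta\le1$ and (3.2), we obtain

$$\Delta_{k+1}\le\gamma_3\Delta_k\left(\frac{\|g_{k+1}\|}{\epsilon}\right)^\beta\le\frac{\gamma_3\Delta_k\|g_{k+1}\|}{\epsilon}\le\frac{4\gamma_3\pi_k}{\epsilon}<\Delta_\epsilon.$$

The next member $k'$ of the string, if any, is therefore short, and Lemma 3.1 forces $k'=k+1$. Thus a string consists of long iterations followed by consecutive short, very successful ones.

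Along the short ones, $\delta_{k+1}\ge\min[\gamma_3\delta_k,\bar\delta_{k_0}]$. By (3.1), at most $1+\log_{\gamma_3}(\bar\delta_{k_0}/\delta_{\min})$ of them have $\delta_k<\bar\delta_{k_0}$. By (3.2), the others satisfy

$$\pi_k\ge\tfrac14\bar\delta_{k_0}\epsilon^{1+\beta}. \tag{3.5}$$

*Long iterations of a string.* Let $k$ be long and not costly. Then $\pi_k<\epsilon\Delta_k/4$, so (2.6) and (2.7) give

$$\pi_k\ge\frac{\|g_k\|^2}{2M}\qquad\text{and}\qquad\|g_{k+1}\|<2L\Delta_k^{1+\nu}. \tag{3.6}$$

Note that $\beta(1+\nu)=1+\mu/\tau$. If $\|g_k\|\le\Gamma$, then

$$L\Delta_k^{1+\nu}\le L\bar\delta_{k_1}^{1+\nu}\Gamma^{\mu/\tau}\|g_k\|=\tfrac14\|g_k\|,$$

and so $\|g_{k+1}\|<\frac12\|g_k\|$. Once the gradient norm is at most $\Gamma$, it is therefore at least halved by every remaining long iteration of the string. Hence at most $\max[0,\log_2(\Gamma/\epsilon)]$ long iterations of a string have $\|g_k\|\le\Gamma$. By (3.6), the others satisfy

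$$\pi_k\ge\frac{\Gamma^2}{2M}. \tag{3.7}$$

Combining (3.4), (3.5) and (3.7), we find that

$$|\mathcal S|\le\frac d{\eta_1}\left[\frac{2M}{\Gamma^2}+\frac4{\bar\delta_{k_0}\epsilon^{1+\beta}}\right]+(C+1)\left(2+\log_{\gamma_3}\frac{\bar\delta_{k_0}}{\delta_{\min}}+\max\left[0,\log_2\frac\Gamma\epsilon\right]\right).$$

Finally, the number $U$ of unsuccessful iterations in $[k_0,k_1)$ satisfies $\delta_{\min}\le\delta_{k_1}\le\bar\delta_{k_1}\gamma_3^{|\mathcal S|}\gamma_2^U$. Thus $U$ is at most a constant multiple of $|\mathcal S|+\Lambda$, and (3.3) follows. □

If the problem constants are known, a constant cap balances the first two terms of (3.3).

**Theorem 3.3** *Suppose that (2.1) holds, and use a capped rule with*

$$\bar\delta_k=\delta_*:=\left(M\epsilon^{1+\beta}\right)^{-\theta}L^{-\tau(1-\theta)}\qquad(k\ge0).$$

*There is $\kappa_{\rm up}$, depending only on the fixed constants, such that $N_\epsilon\le\kappa_{\rm up}K$ for all $f\in\mathcal F(D,M,L)$ and all sufficiently small $\epsilon$. The threshold on $\epsilon$ depends only on $D,M,L$ and the fixed constants.*

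**Proof.** Apply Lemma 3.2 with $k_0=0$ and any $k_1<N_\epsilon$, and bound $d$ by $D$. Since $2\theta/\mu=1-\theta$ and $(1+\beta)(1-\theta)=p$, each of the first two terms in the bracket of (3.3) becomes $K$. Since $\Lambda=O(|\log\epsilon|)$ and $p>1+\tau$, the third term is $o(K)$. □

The same order in $\epsilon$ is obtained without knowing $\epsilon$, $D$, $M$ or $L$ if the cap grows with $k$. The passage from $O$ to $o$ in the next theorem is in the spirit of Gratton, Sim and Toint (2024).

**Theorem 3.4** *Suppose that (2.1) holds. Fix any $\delta_0>0$ and use a capped rule with*

$$\bar\delta_k=\delta_0(k+1)^{\mu/2}.$$

*Then, as $\epsilon\to0$, $N_\epsilon=O(\epsilon^{-p})$ uniformly over $\mathcal F(D,M,L)$. Moreover, $N_\epsilon=o(\epsilon^{-p})$ for each fixed $f$ in this class.*

**Proof.** Fix $\omega>0$ and let $\epsilon\le1$. Suppose that $k_0\ge\omega\epsilon^{-p}$ and $2k_0<N_\epsilon$. Lemma 3.2 with $k_1=2k_0$ gives

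$$k_0\le\kappa'\left[d\,k_0+d\,k_0^{-\mu/2}\epsilon^{-1-\beta}+\epsilon^{-1-\tau}\left(1+\log(k_0/\epsilon)\right)\right],$$

where $\kappa'$ depends only on $\delta_0,D,M,L$ and the fixed constants.

Since $p(1+\mu/2)=1+\beta$, the second term in the bracket is at most $d\,k_0\,\omega^{-1-\mu/2}$. Since $1/\epsilon\le(k_0/\omega)^{1/p}$ and $1+\tau<p$, the third is $o(k_0)$. It is thus at most $k_0/(2\kappa')$ for all admissible $k_0$ once $\epsilon$ is below a threshold depending only on $\omega$, $\kappa'$ and the fixed constants. For such $\epsilon$,

$$f(x_{k_0})-f(x_{2k_0})\ge d_\omega:=\frac1{2\kappa'(1+\omega^{-1-\mu/2})}. \tag{3.8}$$

Take $\omega=1$ and $k_0=2^i\lceil\epsilon^{-p}\rceil$ for $i=0,1,\dots$. By A.1, (3.8) can hold for at most $D/d_1$ values of $i$. Hence $N_\epsilon\le2^{1+D/d_1}\lceil\epsilon^{-p}\rceil$, which is the first claim.

Now fix $f$. The iterates do not depend on $\epsilon$, and the second claim is trivial if the algorithm stops. Otherwise $\{f(x_k)\}$ converges, so (3.8) fails for large $k_0$. Hence $N_\epsilon\le2\lceil\omega\epsilon^{-p}\rceil$ for small $\epsilon$. As $\omega>0$ is arbitrary, the second claim follows. □

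## 4 Lower bounds

We now show that no rule does better. The hard functions begin with a long, gentle slope, on which a small $\delta$ makes slow progress. The slope ends in a shallow well, at the bottom of which a Newton chain begins. Once $\delta$ is large, not even rejected steps can make it small again, and the iterates are led into the chain.

### 4.1 Links

Fix a smooth $\xi:\mathbb R^2\to[0,1]$ that equals one near the origin and vanishes outside the disc of radius $\frac14$. Fix also a smooth $\psi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,\frac14]$ and one on $[\frac34,\infty)$. For $\ell>0$, put $h=\ell^\nu$ and $G=\ell^{1+\nu}$. With $(z,t)=(v,w)/\ell$, define

$$P_\ell(v,w)=\ell^{2+\nu}\xi(z,t)\left[z(t-1)-2ht\right],\qquad Q_\ell(v,w)=\ell^{2+\nu}h\left[\xi(z,t)t^2-\psi(t)\right].$$

We call $P_\ell+Q_\ell$ a *link*. It equals $0$ for $w\le-\ell/4$ and $-G^2$ for $w\ge3\ell/4$. Near the origin, $Q_\ell=h^2w^2$ and

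$$\tfrac12v^2+P_\ell+Q_\ell=q_\ell(v,w):=\tfrac12v^2+hv(w-\ell)+h^2(w-\ell)^2-G^2. \tag{4.1}$$

The quadratic $q_\ell$ is strictly convex, and

$$q_\ell(0,0)=0,\qquad\|\nabla q_\ell(0,0)\|\ge G,\qquad\arg\min q_\ell=(0,\ell),\qquad\min q_\ell=-G^2. \tag{4.2}$$

Its gradient and Hessian at the origin are those used at the nodes of the chain of Jiang et al. (2026).

We need the following observation. Suppose that the second and third derivatives of $\Psi$ are bounded in norm by $c$. Then the Hessian of $\ell^{2+\nu}\Psi(\cdot/\ell)$ is bounded by $c\ell^\nu$. It is also $\nu$-Hölder with constant $2c$, because $\min[2\ell^\nu,\ell^{\nu-1}r]\le2r^\nu$ for all $r\ge0$. If several such functions have Hessians that are nonzero on disjoint sets, then the Hessian of their sum is $\nu$-Hölder with constant $4c$.

### 4.2 Two hard functions

Given $D>0$ and a small $\epsilon>0$, set

$$G=\epsilon^{p/2},\qquad\ell=G^\tau,\qquad\hat\delta=3G^{-\mu},\qquad R=\frac D{8\epsilon},\qquad J=\left\lfloor\frac D{48G^2}\right\rfloor.$$

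Then $G=\ell^{1+\nu}$ as above, and

$$\hat\delta G^\beta=3\ell,\qquad\hat\delta(2\epsilon)^\beta\le6G^2/\epsilon, \tag{4.3}$$

the latter because $G^{2+\mu}=\epsilon^{1+\beta}$. Let $c_0=\frac12\sqrt{1-\eta_2}$ and $c_1=\gamma_1c_0/2$, and define $\sigma$ by

$$\hat\delta(2\sigma)^\beta=\gamma_1c_0. \tag{4.4}$$

Thus $\sigma$ is a constant multiple of $G^{\mu/\beta}$. As $\epsilon\to0$, the quantities $G$, $\ell$ and $\sigma$ tend to zero, while $G/\epsilon\to\infty$. Since $\mu/\beta+\tau\le1$, also $\sigma\ell/\epsilon\to\infty$. We may therefore assume that

$$\ell<\tfrac14,\qquad G>\epsilon,\qquad2\epsilon\le\sigma\le1,\qquad\sigma\ell>\epsilon. \tag{4.5}$$

Let $W$ be the $C^2$ function that vanishes for $t\le0$ and satisfies

$$W'(t)=\begin{cases}-t^2/2&0\le t\le1,\\-1+(t-2)^2/2&1\le t\le3,\\t-7/2&t\ge3.\end{cases}$$

The slope and the well are given by

$$\varphi(u)=-2\epsilon u+\sigma W(u-R).$$

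This function has its minimum at $\bar u=R+\frac72+2\epsilon/\sigma$, and

$$\varphi(u)=\varphi(\bar u)+\tfrac12\sigma(u-\bar u)^2\qquad(u\ge R+3). \tag{4.6}$$

Its second derivative is bounded by $\sigma$ and is Lipschitz continuous with constant $\sigma$.

Put $r_1=\ell$, $r_2=(1+c_1/2)\ell$ and $r_3=(1+c_1)\ell$. For $i=1,2$, choose a smooth $\zeta_i:\mathbb R\to[0,1]$ that equals one for $|u-\bar u|\le r_i$ and zero for $|u-\bar u|\ge r_{i+1}$. We take $\zeta_i$ to be a function of $(u-\bar u)/\ell$ whose shape depends only on $c_1$. The two functions on $\mathbb R^3$ are

$$f_i(u,v,w)=\varphi(u)+\tfrac12v^2+\zeta_i(u)P_\ell(v,w)+Q_\ell(v,w)+\sum_{j=1}^J(P_\ell+Q_\ell)(v,w-j\ell). \tag{4.7}$$

They differ only in the width of the entrance to the chain. They agree on the *axis* $v=w=0$, where both equal $\varphi(u)$.

**Lemma 4.1** *There is $L_0$, depending only on $\gamma_1$ and $\eta_2$, such that $f_1,f_2\in\mathcal F(D,2,L_0)$ for all sufficiently small $\epsilon$.*

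**Proof.** We have $f_i(0)=0$ and $\varphi(\bar u)=-D/4-o(1)$. The remaining terms of (4.7) sum to at least $-(J+1)G^2-O(\ell^{2+\nu})\ge-D/48-o(1)$. This gives A.1.

Count $\zeta_iP_\ell+Q_\ell$ as link number zero. Each link is a translate of some $\ell^{2+\nu}\Psi(\cdot/\ell)$, where the second and third derivatives of $\Psi$ are bounded by a constant $c$ depending only on $c_1$. The Hessian of link $j$ vanishes outside the slab $-\ell/4<w-j\ell<3\ell/4$, and these slabs are disjoint. By the observation of Section 4.1, $\|\nabla^2f_i\|\le1+c\ell^\nu$, which is at most $2$ for small $\epsilon$. The same observation gives A.3 with $L_0=4c+2$, since $\varphi''$ is $\nu$-Hölder with constant $2\sigma\le2$. □

We next describe the iterations outside the entrance. The third statement is what prevents a rule from lowering $\delta$ by provoking rejections.

**Lemma 4.2** *Apply Algorithm 2.1 to $f_i$, and suppose that $x_k=(u,0,0)$ with $|u-\bar u|\ge r_{i+1}$. Then the following hold.*

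1. *$g_k=(\varphi'(u),0,0)$, $H_k=\operatorname{diag}(\varphi''(u),1,2h^2)$ and $\|g_k\|>\epsilon$. The step is unique and lies along the axis.*
2. *If $u\ge R+3$, then $\rho_k=1$ and the iterate moves towards $\bar u$ by $\min[\Delta_k,|u-\bar u|]$.*
3. *If $\delta_k\ge\hat\delta$, then $\delta_{k+1}\ge\hat\delta$.*

**Proof.** The derivatives are read from (4.7). We have $|\varphi'(u)|\ge2\epsilon$ if $u\le R+3$, and $|\varphi'(u)|\ge\sigma\ell>\epsilon$ otherwise. Let $s$ solve the one-dimensional subproblem for $\varphi$, with multiplier $\lambda$. Then $(\varphi''(u)+\lambda)s=-\varphi'(u)\neq0$, so $\varphi''(u)+\lambda>0$. Hence $(s,0,0)$ satisfies (2.5) with $H_k+\lambda I\succ0$. This proves the first statement, and the second follows from (4.6).

For the third, we may assume that $\rho_k<\eta_2$. Then $u<R+3$ and $s>0$. We claim that $s>c_0$. Suppose instead that $s\le c_0\le\frac12$.

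- If $u\le R+\frac12$, then $\varphi''$ is non-increasing on $[u,u+s]$, and so $\rho_k\ge1$.
- If $R+\frac12<u<R+3$, then $|\varphi'(u)|\ge\sigma/8$, and (2.9) gives $\pi_k\ge\frac12|\varphi'(u)|s\ge\sigma s/16$. The model error is at most $\sigma s^3/6$. Hence $1-\rho_k\le8s^2/3<1-\eta_2$.

Both cases contradict $\rho_k<\eta_2$, so $\Delta_k\ge s>c_0$. Since $\|g_k\|\le2\epsilon+\sigma\le2\sigma$, (4.4) gives $\delta_k>c_0(2\sigma)^{-\beta}=\hat\delta/\gamma_1$. Therefore $\delta_{k+1}\ge\gamma_1\delta_k\ge\hat\delta$. □

Inside the entrance, the rule has no further influence on the iterates.

**Lemma 4.3** *Apply Algorithm 2.1 to $f_i$, and suppose that $x_k=(u,0,0)$ with $|u-\bar u|\le r_i$ and $\delta_k\ge\hat\delta$. Then $\|g_{k+j}\|>\epsilon$ for $j=0,\dots,J$.*

**Proof.** At $u$ we have $\zeta_i=1$ and $\zeta_i'=\zeta_i''=0$. The model at $x_k$ is therefore the sum of the strictly convex quadratics (4.6) and (4.1). By (4.2), its minimizer is $(\bar u,0,\ell)$, which is at distance less than $3\ell$ from $x_k$. Also $\|g_k\|\ge G>\epsilon$, so $\Delta_k\ge3\ell$ by (4.3). The trial point is thus $(\bar u,0,\ell)$. The model and $f_i$ both take the value $\varphi(\bar u)-G^2$ there. Hence $\rho_k=1$ and $\delta_{k+1}\ge\hat\delta$.

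Near $(\bar u,0,j\ell)$, for $1\le j\le J$, the function $f_i$ equals $\varphi(u)-jG^2+q_\ell(v,w-j\ell)$. The same argument then gives by induction that $x_{k+j}=(\bar u,0,j\ell)$ and $\|g_{k+j}\|\ge G$. □

### 4.3 The minimax complexity

**Theorem 4.4** *Suppose that (2.1) holds and $n\ge3$. There is $\kappa_{\rm low}>0$, depending only on the fixed constants, with the following property. For all $D,M,L>0$ and all sufficiently small $\epsilon$, there are two functions in $\mathcal F(D,M,L)$ such that every rule has*

$$N_\epsilon\ge\kappa_{\rm low}K$$

*on at least one of them. For every randomized rule, this inequality holds with probability at least $\frac12$ on at least one of them.*

**Proof.** We first reduce to $n=3$, $M=2$ and $L=L_0$. Additional variables $x'$ are handled by adding $\frac12\|x'\|^2$ to (4.7), and they remain zero throughout.

Replacing $f$ by $cf(\cdot/b)$, with $b,c>0$, multiplies $D$, $M$, $L$ and $\epsilon$ by $c$, $cb^{-2}$, $cb^{-2-\nu}$ and $cb^{-1}$ respectively. It leaves $K$ unchanged. It maps runs of Algorithm 2.1 to runs of Algorithm 2.1, with every $\delta_k$ multiplied by the same constant. Since $b$ and $c$ can be chosen to produce any $M$ and $L$, the reduction is justified.

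Fix a rule and run it on $f_1$ and on $f_2$. We show that $N_\epsilon>J$ for at least one of them.

By Lemma 4.2, the iterates and trial points stay on the axis as long as $|u_k-\bar u|\ge r_3$. Until then the rule receives the same information from both functions, and the gradients exceed $\epsilon$ in norm. If $|u_k-\bar u|\ge r_3$ for all $k\le J$, we are done. Otherwise, let $m\le J$ be the first index with

$$r:=|u_m-\bar u|<r_3.$$

The two runs have the same iterates $x_0,\dots,x_m$ and the same parameters $\delta_0,\dots,\delta_{m-1}$.

Suppose that $\delta_k<\hat\delta$ for all $k<m$. Since $\|g_k\|=2\epsilon$ whenever $u_k\le R$, induction and (4.3) give $u_k\le6kG^2/\epsilon\le R$ for all $k\le m$. This is impossible because $u_m>R+3$. Hence $\delta_k\ge\hat\delta$ for some $k<m$, and Lemma 4.2 gives $\delta_m\ge\hat\delta$ in both runs.

If $r\le r_2$, Lemma 4.3 applies to $f_2$ at iteration $m$, and $N_\epsilon>J$ for $f_2$.

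If $r_2<r<r_3$, consider $f_1$, to which Lemma 4.2 still applies. By (4.4), and since $r<1$ and $\beta\le1$,

$$\Delta_m\ge\hat\delta(\sigma r)^\beta\ge c_1r.$$

The iteration is very successful, and $|u_{m+1}-\bar u|\le(1-c_1)r<(1-c_1^2)\ell<r_1$. Lemma 4.3 applies to $f_1$ at iteration $m+1$, and $N_\epsilon>J$ for $f_1$.

In all cases, $N_\epsilon\ge J+1>D\epsilon^{-p}/48$ for one of the two functions. By (2.4), this is the claim with $\kappa_{\rm low}=(48\cdot2^\theta L_0^{\tau(1-\theta)})^{-1}$.

The two functions do not depend on the rule. For a randomized rule, the probabilities of the two events $\{N_\epsilon>J\text{ on }f_i\}$ therefore sum to at least one. □

Together with Theorem 3.3, this answers the question of the introduction.

**Corollary 4.5** *Suppose that (2.1) holds and $n\ge3$. For all $D,M,L>0$ and all sufficiently small $\epsilon$,*

$$\tfrac12\kappa_{\rm low}K\le\inf_{\text{rules}}\ \sup_{f\in\mathcal F(D,M,L)}\mathbb E[N_\epsilon]\le\kappa_{\rm up}K,$$

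*whether the infimum is over deterministic or randomized rules. For $\nu=1$ one has $p=4(1+\beta)/(3+2\beta)$, and for $\nu=\beta=1$ one has $K=DM^{1/5}L^{2/5}\epsilon^{-8/5}$.*

We finish by showing that the power $\mu/2$ in Theorem 3.4 cannot be changed. A smaller power gives a lower bound that worsens continuously as the power decreases. A larger one loses essentially the whole gain at once.

**Theorem 4.6** *Suppose that (2.1) holds and $n\ge3$. Consider a capped rule with $\bar\delta_k=\delta_0(k+1)^a$, where $\delta_0>0$ and $a\ge0$ do not depend on $\epsilon$.*

1. *If $a<\mu/2$, the worst case of $N_\epsilon$ over $\mathcal F(D,M,L)$ is $\Omega(\epsilon^{-(1+\beta)/(1+a)})$, and this exponent exceeds $p$.*
2. *If $a>\mu/2$, then for every $b>\frac12$ there is a function, satisfying A.1–A.3 for some $D,M,L$, on which $\|g_k\|\ge G_0(k+1)^{-b}$ for all $k$ and some $G_0>0$.*

**Proof.** For the first statement, rescale as in Theorem 4.4 and use $f_1$. The iterates satisfy $u_k\le R$, and hence $\|g_k\|=2\epsilon$, as long as $\delta_0k^{1+a}(2\epsilon)^\beta\le R=D/(8\epsilon)$. This gives the bound. The comparison with $p$ follows from $p=(1+\beta)/(1+\mu/2)$.

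For the second, we may assume that $b\le\min[1,a/\mu]$. If iterations $0,\dots,k-1$ are very successful, then (2.3) gives

$$\delta_k=\min_{0\le j\le k}\gamma_3^{k-j}\bar\delta_j\ge c\,(k+1)^a,\qquad c=\delta_0\inf_{i\ge0}\frac{\gamma_3^i}{(i+1)^a}>0,$$

because $k+1\le(j+1)(k-j+1)$. Put $G_j=c^{-1/\mu}(j+1)^{-b}$, $\ell_j=G_j^\tau$ and $w_j=\sum_{i<j}\ell_i$. Define

$$f(v,w)=\tfrac12v^2+\sum_{j\ge0}(P_{\ell_j}+Q_{\ell_j})(v,w-w_j),$$

and add further variables as before.

The sum is locally finite because $w_j\to\infty$. The Hessians of its terms are nonzero on disjoint slabs because $\{\ell_j\}$ decreases. The observation of Section 4.1 then gives A.2 and A.3. Assumption A.1 holds because $\sum_jG_j^2<\infty$.

Suppose that $x_k=(0,w_k)$ and that all earlier iterations were very successful. By (4.2), $\|g_k\|\ge G_k$. Hence

$$\Delta_k\ge\delta_kG_k^\mu\ell_k\ge(k+1)^{a-b\mu}\ell_k\ge\ell_k.$$

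The Newton step $(0,\ell_k)$ is therefore taken, and $\rho_k=1$. The conclusion follows by induction. □

## 5 Discussion

We have determined the best worst-case complexity that the update (2.2) permits for exact Newton trust-region steps, when $1/(1+\nu)<\beta\le1$ and $n\ge3$. The exponent comes from a conflict between two gradient levels. A parameter $\delta$ that is large enough for fast progress where $\|g\|\approx\epsilon$ gives a radius that admits slow Newton steps where $\|g\|\approx(L^\tau\delta)^{-1/\mu}$. These steps achieve exactly their predicted decrease, so (2.2) forbids any correction. A rule that could lower $\delta$ after very successful iterations could imitate the fixed-radius method, and the lower bound would disappear.

Some restrictions should be kept in mind.

- We use exact Hessians and global minimizers of the subproblem. Nothing is claimed for steps that only achieve Cauchy decrease.
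- The upper bounds hold in every dimension, but Theorem 4.4 uses three variables. It also uses the fact that Algorithm 2.1 evaluates no derivatives at rejected points.
- The rule of Theorem 3.4 is optimal in $\epsilon$ only. The constant we obtain for it grows exponentially with $D$.
- That rule also depends on $\nu$. By Theorem 4.6, a cap designed for one value of $\nu$ gives essentially $\epsilon^{-2}$ for any smaller value that still satisfies (2.1).
- The range $\beta\le1/(1+\nu)$ is not covered. For Lipschitz Hessians it includes the classical method and the hybrid with $\beta=\frac12$ proposed by Toint. Our exponent tends to $\frac32$ as $\beta$ decreases to $\frac12$, but the constants in the upper bounds degenerate.

The cap $\delta_0(k+1)^{1/4}$ is a one-line change to the method of Fan and Yuan. Whether it helps in practice, and whether its guarantee survives truncated Krylov solutions of the subproblem, remains to be seen.
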